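# The Price of Not Knowing Whether Marketing Has Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm sells one product in $n$ markets for $T$ rounds. It posts a single price, picks a marketing expenditure for each market, and sees only the resulting sales. Huh, Vitercik and Kandasamy gave an algorithm with regret $\widetilde O(nT^{3/4})$ for monotonic demands, and a different algorithm with regret $\widetilde O(nT^{2/3})$ for demands that are concave in the expenditure. We determine when one algorithm can have both guarantees.

If the sequence of demand curves is fixed in advance, this is possible if and only if $n\gtrsim T^{1/12}$, up to logarithmic factors. Below this threshold, the best regret on monotonic demands that is compatible with the concave rate is $\widetilde\Theta(n^{2/3}T^{7/9})$. Above it, the markets can share the cost of testing for concavity, even though their demand curves are unrelated and change arbitrarily over time. If demand may react to past sales, this sharing is impossible, and the answer is $\widetilde\Theta(nT^{7/9})$ for every $n$. Both results follow from bounds on the whole trade-off between the two regrets.

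## 1 Introduction

Advertising is often assumed to have diminishing returns. The assumption can fail, for example when a campaign has no effect until it reaches a certain size. A firm that is still learning its demand curves is unlikely to know which case it faces.

Huh, Vitercik and Kandasamy [7] showed that the distinction matters. In their *targeted marketing* problem, a firm repeatedly chooses one price for $n$ markets and a separate marketing cost for each. When demand increases with marketing and decreases with price, their first algorithm has regret $\widetilde O(nT^{3/4})$. When demand is concave in the marketing cost, their second algorithm has the optimal regret $\widetilde O(nT^{2/3})$. The firm must pick one of the two in advance.

We ask whether this choice can be avoided. More generally, suppose that the firm insists on regret at most $B$ whenever demands are cost-concave. How small can its regret be when they are only monotonic? The answer depends on the number of markets, and on whether the demand curves are *oblivious* (fixed in advance, as in [7]) or *adaptive* (allowed to depend on past decisions and sales).

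### 1.1 Our contributions

Table 1 collects the bounds.

1. For oblivious demands, we prove a lower bound of $\Omega(nT/B^{1/3})$ and give an algorithm with regret $\widetilde O(nT/B^{1/3}+nT^{3/4})$. These match until $B$ reaches $T^{3/4}$, at which point the algorithm already has the monotonic rate of [7].
2. For adaptive demands, the optimal regret is $\widetilde\Theta(n^{4/3}T/B^{1/3}+nT^{3/4})$. In particular, every algorithm has regret $\Omega(nT^{3/4})$ on adaptive monotonic demands.
3. We determine the smallest factor by which one algorithm must exceed the two rates of [7]. It is $\widetilde\Theta(\max\{1,(T^{1/12}/n)^{1/4}\})$ for oblivious demands and $\widetilde\Theta(T^{1/48})$ for adaptive demands.

| Demands | Lower bound | Upper bound | At $B=\widetilde\Theta(nT^{2/3})$ |
|---|---|---|---|
| Oblivious | $nT/B^{1/3}$ (Theorem 2) | $nT/B^{1/3}+nT^{3/4}$ (Theorem 1) | $\widetilde\Theta(n^{2/3}T^{7/9})$ if $n\le T^{1/12}$, and $\widetilde O(nT^{3/4})$ otherwise |
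| Adaptive | $n^{4/3}T/B^{1/3}+nT^{3/4}$ (Theorem 4) | the same (Theorem 3) | $\widetilde\Theta(nT^{7/9})$ |

*Table 1: Regret on monotonic demands, subject to regret at most $B$ on cost-concave demands. The upper bounds omit logarithmic factors and require $B$ to exceed $nT^{2/3}$ by a polylogarithmic factor.*

**Key challenges and insights.** A monotonic demand curve can hide a profitable bump of height about $1/K$ in any of $K^2$ cells of the cost–price square. Ruling out one cell takes $K^2$ samples, each of which loses $1/K$. A full search therefore costs $K^3$, while missing a bump in every market costs $nT/K$. At $K=T^{1/4}$ the search costs $T^{3/4}$. This fits within $nT^{2/3}$ exactly when $n\ge T^{1/12}$, *provided the firm pays for it once and not once per market*.

The common price obstructs the obvious way of paying once. A designated test market would need $T^{3/4}$ rounds at each of $T^{1/4}$ prices, and all other markets would have to follow it to those prices. The search must instead be spread over all markets. It must also remain valid when the curves change in every round.

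**Algorithm and regret upper bound proof overview.** We run an algorithm for concave demands and audit it. Each market receives a few randomly placed costs, called probes. An audit compares a probe with the market's current policy, and samples more often while the probe is winning. Its total expected cost is small in every environment.

Under concavity no probe can win by much on any time interval. A large win therefore raises an alarm, and we switch to an algorithm for monotonic demands. The audited algorithm never learns from the audits. For oblivious demands, its shortfalls are thus independent of the probe locations, and a large total shortfall is almost certain to be caught in some market.

**Regret lower bound proof overview.** The oblivious lower bound makes the counting above rigorous by a change of measure. For adaptive demands, we give each market a bump with a hidden random sign, and subtract from it the firm's posterior mean of that bump. The firm's observations then have *exactly* the distribution they would have under a concave baseline. Pooling markets cannot help, while a benchmark that knows the signs still profits.

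### 1.2 Related work

**Dynamic pricing and marketing.** The $T^{2/3}$ rate for pricing alone is due to Kleinberg and Leighton [8]. Huh et al. [7] introduced the model studied here. Besides their two upper bounds, they proved lower bounds of $\Omega(nT^{2/3})$ for cost-concave demands and $\Omega((nT)^{3/4})$ for monotonic demands, treating each class separately. We use their decomposition into a price learner and per-price cost learners, their exploration bonus for unlikely prices, and their idea of a baseline with nearly constant profit. We know of no earlier bound on the trade-off between the two classes.

**Adaptation in bandits.** Lattimore [11] characterized unequal regret guarantees across arms. Locatelli and Carpentier [12] showed that adapting to unknown smoothness has a polynomial cost, and Hadiji [5] found the optimal trade-off; see also [9]. The proof of Theorem 2 follows their method. The new point is that this bound can be attained with $n$ unrelated adversarial markets, so that the cost of adaptation disappears as $n$ grows. Gains in multitask bandits usually come from similarity between tasks [17], which we do not assume.

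Marinov and Zimmert [13] proved that an adaptive adversary prevents adaptation to an unknown number of switches. Qian and Wei [16] separated oblivious from adaptive adversaries in that problem for deterministic losses. Our separation concerns regret against one fixed action.

**Techniques.** Our cost learners combine the one-dimensional kernel of Bubeck, Lee and Eldan [3], fixed share [6], and an exponential-moment argument like that of Neu [14]. The audit statistic is a variant of CUSUM [15]. Testing an assumption and switching algorithms when it fails follows Bubeck and Slivkins [4]. Subtracting a posterior mean is analogous to the way an insider conceals trades in the models of Kyle [10] and Back [2].

## 2 Problem setting

**Notation.** Let $n\ge1$ and $T\ge2$, both known to the firm. Write $\mathcal I_k:=\{0,1/k,\dots,1\}$ and
$$\Lambda:=20\log(nT),\qquad J:=\lceil T^{1/4}\rceil .$$
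Constants in $O$ and $\Omega$ are universal, and tildes hide powers of $\Lambda$. We write $\mathbb E_t$ for expectation given everything before round $t$. A function evaluated at a distribution means its average under that distribution.

**Problem setting.** In round $t$ the firm chooses costs $c_t\in[0,1]^n$ and a price $p_t\in[0,1]$. It then observes demands $d_t\in[0,1]^n$ drawn from a distribution $D_t(c_t,p_t)$. The coordinates of $d_t$ may be correlated, but the mean of $d_{t,i}$ is a function $\bar d_{t,i}(c_{t,i},p_t)$ of the price and that market's own cost.

An environment is *oblivious* if $D_1,\dots,D_T$ are fixed in advance, and *stationary* if they are also equal. It is *adaptive* if $D_t$ may be a function of $(c_s,p_s,d_s)_{s<t}$.

**Regret.** We use
$$R_T:=\sup_{(c,p)\in[0,1]^{n+1}}\mathbb E\sum_{t,i}\big(p\,\bar d_{t,i}(c_i,p)-c_i\big)-\mathbb E\sum_{t,i}\big(p_td_{t,i}-c_{t,i}\big).$$
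For oblivious environments this is the definition in [7]. For adaptive ones it is the usual pseudo-regret. Define losses in $[0,1]$ by
$$\ell_{t,i}:=\tfrac12(1-p_td_{t,i}+c_{t,i}),\qquad \bar\ell_{t,i}(c,p):=\tfrac12\big(1-p\,\bar d_{t,i}(c,p)+c\big).$$
Then $R_T=2\sup_{(c,p)}\mathbb E\sum_{t,i}(\ell_{t,i}-\bar\ell_{t,i}(c_i,p))$.

**Assumptions.** The two demand classes are those of [7].

**Assumption 1 (Monotonic demands).** Every $\bar d_{t,i}(c,p)$ is non-decreasing in $c$ and non-increasing in $p$.

**Assumption 2 (Cost-concave demands).** Every $\bar d_{t,i}(c,p)$ is concave in $c$ and non-increasing in $p$.

Under either assumption, lowering the price by $\delta$ raises $\bar\ell_{t,i}$ by at most $\delta$. Under Assumption 1, so does raising the cost by $\delta$. Under Assumption 2, $\bar\ell_{t,i}$ is convex in the cost.

## 3 Targeted marketing with oblivious demands

Section 3.1 describes the algorithm, Section 3.2 bounds its regret, and Section 3.3 gives the lower bound.

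### 3.1 Algorithm for oblivious demands

**Prices and levels.** The algorithm keeps a distribution $q_t$ on a finite set $\mathcal P$ of prices, starting from the uniform distribution. Each price has a parameter $\gamma_p\ge1/T$. If $q_t(p)\ge4\gamma_p$, the *level* $M_t(p)$ is the power of two $M\ge2$ satisfying
$$2\gamma_pM\le q_t(p)<4\gamma_pM.$$
Otherwise $M_t(p):=1$. In both cases $q_t(p)<4\gamma_pM_t(p)$. Levels are at most $T$, so there are at most $\Lambda$ of them.

For each market $i$, price $p$ and possible level $M\ge2$, there is a separate cost learner $(i,p,M)$. It is *active* in the rounds with $M_t(p)=M$, and in each such round it will be trained with probability exactly $\gamma_pM$. Let $\pi^p_{t,i}$ be the cost distribution of the active learner. When $M_t(p)=1$, let $\pi^p_{t,i}$ be the point mass at $0$.

The price distribution is updated by $q_{t+1}(p)\propto q_t(p)e^{-\alpha\hat h_t(p)}$, where $\alpha:=1/(8\sqrt{|\mathcal P|T})$ and
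$$\hat h_t(p):=\frac{\mathbf 1[p_t=p,\ t\text{ is a training round}]}{\gamma_pM_t(p)}\cdot\frac1n\sum_i\ell_{t,i}-\frac8{M_t(p)}.\tag{1}$$

**Cost learners.** A learner keeps a distribution $u$ on a finite set $X$, initially uniform. It associates a distribution $\nu_x$ on $[0,1]$ with each $x\in X$, and proposes $\pi:=\sum_xu(x)\nu_x$. There are two kinds.

- A *smoothing learner* has $X=\mathcal I_T$ and $\kappa:=5+2\log T$. Here $\nu_x$ is uniform on the segment between $x$ and the current mean $\mu$ of $u$ (a point mass if $x=\mu$).
- A *grid learner* has $X=\mathcal I_J$ and $\kappa:=J+1$. Here $\nu_x$ is the point mass at $x$, as in EXP3 [1].

Let $w_x:=d\nu_x/d\pi$ and $\eta:=\gamma_p/(4\kappa)$. When learner $(i,p,M)$ is trained, it sets
$$g(x):=\frac{\ell_{t,i}\,w_x(c_{t,i})}{\gamma_pM},\qquad u(x)\leftarrow\Big(1-\frac1T\Big)\frac{u(x)/(1+\eta g(x))}{\sum_{x'}u(x')/(1+\eta g(x'))}+\frac1{T|X|}.\tag{2}$$

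**Audits.** The inputs of the algorithm are integers $1\le L\le K\le J$. Let $\theta:=K/T$. Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1)$, and give market $i$ the probes
$$z_{i,j}:=\min\{1,(j+U_i)/L\},\qquad j=0,\dots,L.$$
Some prices are designated as *audited*. For each learner $(i,p,M)$ at an audited price and each $j$, there is an audit $(i,p,M,j)$, active in the same rounds as the learner. It keeps a statistic $Z_t$, with $Z_1=0$, and an intensity
$$\rho_t:=\min\{M,2e^{Z_t}\}.$$

Occasionally an audit holds a *trial*, in which it tosses a fair coin. On heads, market $i$ spends $z_{i,j}$ and the score is $\sigma_t:=-\ell_{t,i}$. On tails, the market follows its learner and the score is $\sigma_t:=\ell_{t,i}$. Let $\xi_t$ indicate a trial. In every active round, the audit sets
$$Y_t:=\xi_t\Big(\frac{\sigma_t}{\rho_t}+\frac1{\rho_t^2}\Big)-\frac{4\theta}M,\qquad Z_{t+1}:=\max\{0,Z_t+Y_t\}.\tag{3}$$
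In other rounds its statistic does not change.

> **Algorithm 1: Audited targeted marketing**
>
> **Phase 1.** Let $\mathcal P$ consist of the *fine* prices $\mathcal I_{\lceil T^{1/3}\rceil}$, with $\gamma_p:=T^{-2/3}$, and the *audited* prices $\mathcal I_K$, with $\gamma_p:=(L+1)\theta$. A number in both grids counts as two distinct elements of $\mathcal P$. Use smoothing learners. In each round:
>
> 1. Draw $p_t\sim q_t$. Write $p=p_t$ and $M=M_t(p)$.
> 2. If $M\ge2$, declare a *training round* with probability $\gamma_pM/q_t(p)\le\frac12$. If $p$ is also audited, declare an *audit round* on a disjoint event of the same probability.
> 3. In an audit round, draw $j$ uniformly from $\{0,\dots,L\}$. Independently for each $i$, audit $(i,p,M,j)$ holds a trial with probability $\rho_t/M$.
> 4. Markets whose coin shows heads spend their probe. All other markets independently draw $c_{t,i}\sim\pi^p_{t,i}$. Observe the demands.
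> 5. In a training round, update the $n$ learners $(i,p,M)$ by (2). In every round, update $q_t$ using (1) and all active audits by (3).
> 6. If some audit has $Z_{t+1}\ge7\Lambda^2$, raise the *alarm* and go to Phase 2.
>
> **Phase 2.** Restart steps 1–5 from scratch with $\mathcal P=\mathcal I_J$, $\gamma_p:=T^{-1/2}$, grid learners, and no audited prices.

*Design choices.* Keeping a separate learner for each level gives every learner a constant sampling rate, however much $q_t$ fluctuates. The mixing term in (2) makes the learners' guarantees hold on every time interval, which prevents false alarms. The bonus $8/M_t(p)$ in (1) pays for the inaccuracy of both learners and audits at unlikely prices.

### 3.2 Regret upper bound for oblivious demands

**Theorem 1.** *For integers $1\le L\le K\le J$, Algorithm 1 satisfies:*

*(a) $R_T\in O(\Lambda^3nT^{2/3}+nLK^2)$ in every cost-concave environment, oblivious or adaptive;*

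*(b) $R_T\in O(\Lambda^3nT/K+\Lambda T/L)$ in every oblivious monotonic environment.*

*Consequently, there is a universal constant $C$ with the following property. For every $B\ge B_0:=C\Lambda^3nT^{2/3}$, some choice of $K$ and $L$ gives regret at most $B$ in (a) and $O\big(\Lambda^3(nT/B^{1/3}+nT^{3/4})\big)$ in (b).*

**Proof of Theorem 1.** Let $\tau$ be the round in which the alarm is raised, or $T$ if it never is. To analyze Phase 1, we imagine it running through round $T$ with the alarm ignored. This agrees with the actual run through round $\tau$.

**Step 1. [Preparation]** The three lemmas in this step and the next hold in adaptive environments. They are proved in Appendix A.

**Lemma 3.1 (Cost learners).** *In either phase, the following holds with probability at least $1-(nT)^{-2}$. For every learner $(i,p,M)$ and every set $I$ consisting of its active rounds in a time interval, the sum*
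$$\sum_{t\in I}\Big(\bar\ell_{t,i}(\pi^p_{t,i},p)-\bar\ell_{t,i}(c,p)-\frac1M\Big)$$
*is at most:*

*(a) $25\Lambda^2/\gamma_p$ for all $c\in[0,1]$, for smoothing learners under Assumption 2;*

*(b) $12(J+1)\Lambda/\gamma_p$ for all $c\in\mathcal I_J$, for grid learners.*

For an active audit $(i,p,M,j)$, define the advantage of its probe as
$$a_t:=\bar\ell_{t,i}(\pi^p_{t,i},p)-\bar\ell_{t,i}(z_{i,j},p).$$
By steps 1–4 of the algorithm,
$$\mathbb E_t\,\xi_t=\gamma_pM\cdot\frac1{L+1}\cdot\frac{\rho_t}M=\theta\rho_t,\qquad \mathbb E_t[\xi_t\sigma_t]=\tfrac12\theta\rho_ta_t.\tag{4}$$
The audit replaces the learner's choice by the probe with probability $\theta\rho_t/2$. It therefore adds $-\theta\rho_ta_t/2$ to the expected loss of the round. We call this quantity its *charge*.

**Lemma 3.2 (Audits).**

*(a) In every environment, the expected total charge of all audits up to any stopping time bounded by $T$ is at most $16nLK^2$.*

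*(b) In every environment, with probability at least $1-(nT)^{-2}$, every audit and every $s\le T$ satisfy*
$$\sum_{t\le s:\ t\text{ active}}\Big(a_t-\frac8M\Big)\le\frac2\theta\,(\Lambda+Z_{s+1}).$$

*(c) Under Assumption 2, the alarm is raised with probability at most $2(nT)^{-2}$.*

**Step 2. [Regret decomposition]** Fix $c\in[0,1]^n$ and $p\in\mathcal P$. Define the *shortfall* of market $i$ by
$$G_i(s):=\sum_{t\le s}\Big(\bar\ell_{t,i}(\pi^p_{t,i},p)-\bar\ell_{t,i}(c_i,p)-\frac8{M_t(p)}\Big).$$
Each summand is at most $1$, and it is negative when $M_t(p)=1$.

**Lemma 3.3 (Price learner).** *In either phase, with rounds counted from the start of that phase, every stopping time $\tau'\le T$ satisfies*
$$\mathbb E\sum_{t\le\tau'}\sum_i\big(\ell_{t,i}-\bar\ell_{t,i}(c_i,p)\big)\le\mathbb E\sum_iG_i(\tau')+O\Big(n\Lambda\sqrt{|\mathcal P|T}+nT\sum_{p'\in\mathcal P}\gamma_{p'}\Big)+\Gamma,$$
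*where $\Gamma$ is the expected total charge through round $\tau'$.*

In Phase 1 we have $|\mathcal P|\in O(T^{1/3})$ and $T\sum_{p'}\gamma_{p'}\in O(T^{2/3}+LK^2)$. With Lemma 3.2(a), this gives
$$\mathbb E\sum_{t\le\tau}\sum_i\big(\ell_{t,i}-\bar\ell_{t,i}(c_i,p)\big)\le\mathbb E\sum_iG_i(\tau)+O(\Lambda nT^{2/3}+nLK^2).\tag{5}$$
Both $\sum_iG_i$ and the total loss are at most $nT$. Events of probability $O((nT)^{-2})$ therefore contribute only $O(1)$ below.

**Step 3. [Cost-concave demands]** Take any comparator and round its price down to a fine price $p$. This adds at most $nT^{2/3}$ to its loss. Summing Lemma 3.1(a) over levels gives $G_i(\tau)\le25\Lambda^3T^{2/3}$ for all $i$, outside the lemma's failure event. By Lemma 3.2(c), Phase 2 contributes $O(1)$. Part (a) now follows from (5).

**Step 4. [Pooling the audits across markets]** Suppose that Assumption 1 holds. Take any comparator and round its price down to an audited price $p$. This adds at most $nT/K$ to its loss.

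Let $\delta_i$ be the distance from $c_i$ up to the next point of $(\mathbb Z+U_i)/L$. The $\delta_i$ are independent and uniform on $[0,1/L)$. Market $i$ has a probe in $[c_i,c_i+\delta_i]$, whose loss exceeds that of $c_i$ by at most $\delta_i$ in every round.

For $s<\tau$, all audits have $Z_{s+1}<7\Lambda^2$. Apply Lemma 3.2(b) to this probe and sum over levels. Outside an event of probability $(nT)^{-2}$,
$$G_i(s)\le W+T\delta_i\quad\text{for all }i\text{ and all }s<\tau,\qquad\text{where }W:=16\Lambda^3T/K.\tag{6}$$
So far we have not used obliviousness. Summing (6) directly would leave a term $nT/L$. The next lemma replaces its factor $n$ by a logarithm.

**Lemma 3.4 (Pooling).** *In an oblivious monotonic environment,*
$$\mathbb E\sum_iG_i(\tau)\le n(W+1)+\Lambda T/L+O(1).$$

*Proof.* Let $\Sigma_t$ consist of $q_t$ and the weights of all learners, in the run that ignores the alarm. The next state $\Sigma_{t+1}$ is determined by $\Sigma_t$, by whether $t$ is a training round, and, if it is, by $(c_t,p_t,d_t)$. No probe is played in a training round, and $D_t$ is fixed in advance. Hence the law of $\Sigma_{t+1}$, given the entire past and the $U_i$, depends only on $t$ and $\Sigma_t$.

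It follows that the sequence $(\Sigma_t)_t$ is independent of $(U_i)_i$. The array $G=(G_i(s))_{i,s}$ is a function of that sequence, so it is independent of $(\delta_i)_i$.

Let $s^*$ be the first $s$ with $\sum_i(G_i(s)-W)_+>\Lambda T/L$, or $\infty$ if there is none. It is a function of $G$. If (6) holds and $s^*<\tau$, then
$$\delta_i\ge(G_i(s^*)-W)_+/T\quad\text{for every }i.$$
Conditionally on any $G$ with $s^*<\infty$, these $n$ inequalities hold with probability
$$\prod_i\Big(1-\frac LT(G_i(s^*)-W)_+\Big)_+\le\exp\Big(-\frac LT\sum_i(G_i(s^*)-W)_+\Big)\le e^{-\Lambda}.$$
Thus $s^*\ge\tau$ except with probability $2(nT)^{-2}$. When $s^*\ge\tau$,
$$\sum_iG_i(\tau)\le n+\sum_iG_i(\tau-1)\le n+nW+\Lambda T/L.\qquad\square$$

**Step 5. [Wrap up]** It remains to bound Phase 2 under Assumption 1. Condition on the history at the alarm. Round the comparator's costs up and its price down to $\mathcal I_J$, adding at most $2nT/J$ to its loss. By Lemma 3.1(b), each shortfall is $O(\Lambda^2J\sqrt T)$ outside the failure event. There are no charges, so Lemma 3.3 bounds the regret of this phase by $O(\Lambda^2nT^{3/4})$. This bound also holds in adaptive environments.

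Since $L\le K\le2T^{1/4}$, both $T^{3/4}$ and $LK^2$ are $O(T/K)$. Combining the bound for Phase 2 with (5) and Lemma 3.4 proves (b).

For the last claim, choose
$$K=\big\lceil\min\{(B/C)^{1/3},T^{1/4}\}\big\rceil,\qquad L=\lceil K/n\rceil.$$
Then $nLK^2\le K^3+nK^2\le8B/C+4n\sqrt T\le12B/C$. The bound in (a) is therefore at most $B$ once $C$ is large enough. Also $T/L\le nT/K$, so (b) has the stated order. $\square$

### 3.3 Lower bound for oblivious demands

**Theorem 2.** *Let $B\ge1$. Suppose an algorithm has regret at most $B$ in every stationary environment that satisfies both assumptions. Then in some stationary monotonic environment it has*
$$R_T\ge2^{-11}\,nT/B^{1/3}.$$

**Proof strategy.** In our baseline, every unit spent on marketing returns slightly less than one unit. An algorithm with small regret must advertise rarely, so it leaves some cell of the cost–price square nearly unexplored. We place a bump in that cell.

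**Baseline environment.** Fix a positive integer $K$ and let $\epsilon:=1/(64K)$. In all our constructions, demands are Bernoulli and conditionally independent across markets. In the baseline, their mean is
$$\bar d_0(c,p):=\min\Big\{1,\ \frac{(1-\epsilon/2)\,c}{\max\{p,1/2\}}\Big\}.$$
This function satisfies both assumptions. The expected profit of a market is at most $-\epsilon c/2$, with equality at $c=0$ and on the square $Q:=[\frac14,\frac12)\times[\frac34,1)$. The optimal profit is therefore $0$. Write $\mathbb P_0$, $\mathbb E_0$ and $R^{(0)}$ for the law of the history, the expectation and the regret in this environment.

**Alternative environments.** Partition $Q$ into $K^2$ square cells of side $1/(4K)$. For a cell with center $(c^\star,p^\star)$, define
$$\phi(c,p):=\frac18\Big(\frac1{8K}-\max\{|c-c^\star|,|p-p^\star|\}\Big)_+ .$$
This bump has height $\epsilon$ and vanishes outside the cell. Let $N$ count the pairs $(t,i)$ for which $(c_{t,i},p_t)$ lies in the cell.

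**Lemma 3.5.** *For every cell and every $\beta\in[-1,1]$, the function $\bar d_0+\beta\phi$ is a monotonic demand curve with values in $[\frac15,\frac45]$ on $Q$. Moreover, for every algorithm, some cell satisfies*
$$\epsilon\,\mathbb E_0N\le\frac{8R^{(0)}}{K^2},\qquad\text{and hence}\qquad\epsilon^2\,\mathbb E_0N\le\frac{R^{(0)}}{8K^3}.\tag{7}$$

*Proof.* On $Q$ we have $\bar d_0=(1-\epsilon/2)c/p$. Its slope is at least $1/8$ in $c$ and at most $-1/8$ in $p$. The bump is $1/8$-Lipschitz in each variable and vanishes outside $Q$, so monotonicity is preserved. The range follows from $0.24\le\bar d_0\le2/3$ on $Q$ and $\epsilon\le1/64$.

Each play in $Q$ loses at least $\epsilon/8$ in expectation, and no play has positive expected profit. The expected number of plays in $Q$ is thus at most $8R^{(0)}/\epsilon$. Averaging over cells gives (7). $\square$

**Proof of Theorem 2.** Take $K=\lceil3B^{1/3}\rceil\le4B^{1/3}$ and a cell satisfying (7). Give every market the mean demand $\bar d_0+\phi$, and write $\mathbb P_1$, $\mathbb E_1$ and $R^{(1)}$ for this environment.

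The divergence between Bernoulli distributions with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. By the chain rule and (7),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\tfrac{25}4\epsilon^2\,\mathbb E_0N\le B/K^3\le\tfrac1{27}.$$
Pinsker's inequality bounds the total variation distance by $1/4$. As $0\le N\le nT$, we get $\mathbb E_1N\le\mathbb E_0N+nT/4$.

The center of the cell earns $\epsilon p^\star-\epsilon c^\star/2\ge\epsilon/2$ per market and round. The algorithm earns at most $\epsilon\,\mathbb E_1N$ in total. Using (7) and $K\ge3$,
$$R^{(1)}\ge\frac{\epsilon nT}4-\epsilon\,\mathbb E_0N\ge\frac{\epsilon nT}4-R^{(0)}.$$
Both environments are stationary and monotonic. In one of them, the regret is at least $\epsilon nT/8\ge2^{-11}nT/B^{1/3}$. $\square$

## 4 Targeted marketing with adaptive demands

We now let demand depend on past decisions and sales. In this setting it is optimal for every market to run a full search of its own.

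### 4.1 Regret upper bound for adaptive demands

**Theorem 3.** *For every $B\ge B_0$, Algorithm 1 with a suitable $L=K$ has regret at most $B$ in every adaptive cost-concave environment, and regret*
$$O\big(\Lambda^3(n^{4/3}T/B^{1/3}+nT^{3/4})\big)$$
*in every adaptive monotonic environment.*

**Proof of Theorem 3.** Choose $L=K=\lceil\min\{(B/(Cn))^{1/3},T^{1/4}\}\rceil$. Then $nLK^2\le8B/C$, so Theorem 1(a) gives the first claim.

The proof of Theorem 1(b) used obliviousness only in Lemma 3.4. In its place, sum (6) at $s=\tau-1$ and use $\delta_i\le1/L$ to obtain
$$\mathbb E\sum_iG_i(\tau)\le n(W+1)+nT/L+O(1).$$
The remaining steps give $R_T\in O(\Lambda^3nT/K)$. $\square$

### 4.2 Lower bound for adaptive demands

**Theorem 4.** *Let $B\ge n$. Suppose an algorithm has regret at most $B$ in every stationary environment that satisfies both assumptions. Then in some adaptive monotonic environment it has*
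$$R_T\ge2^{-13}\,n^{4/3}T/B^{1/3}.$$
*Moreover, every algorithm has worst-case regret $\Omega(nT^{3/4})$ over adaptive monotonic environments.*

**Alternative environments.** Use the baseline of Section 3.3 with $K=\lceil2(B/n)^{1/3}\rceil\le3(B/n)^{1/3}$, and fix a cell satisfying (7). For each $\omega\in\{-1,1\}^n$, let the environment $\mathcal E_\omega$ have mean demands
$$\bar d_{t,i}:=\bar d_0+\frac{\omega_i-m_{t,i}}2\,\phi.$$
Here $m_{1,i}=0$, and $m_{t,i}$ changes only when $(c_{t,i},p_t)$ lies in the cell. In that case, with $b:=\bar d_0(c_{t,i},p_t)$,
$$m_{t+1,i}:=m_{t,i}+\frac{\phi(c_{t,i},p_t)\,(1-m_{t,i}^2)}{2b(1-b)}\,(d_{t,i}-b).\tag{8}$$
Thus demand in the cell dips slightly after a sale, and rises slightly after a round without one.

The step in (8) has size at most $\frac52\epsilon(1-m_{t,i}^2)\le1-|m_{t,i}|$, so $|m_{t,i}|\le1$ always. By Lemma 3.5, each $\mathcal E_\omega$ is an adaptive monotonic environment.

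**Lemma 4.1.** *Draw $\omega$ uniformly and run the algorithm in $\mathcal E_\omega$. Then the history has law exactly $\mathbb P_0$. Given the history before round $t$, the signs $\omega_i$ are independent with means $m_{t,i}$. Finally, $\sum_i\mathbb E\,m_{t,i}^2\le n/32$ for all $t$.*

*Proof.* We prove the first two claims by induction on $t$. Given the history, the algorithm's next action is independent of $\omega$. Given also that action, the pairs $(\omega_i,d_{t,i})$ are independent across markets. Write $b$ and $\phi$ for the values of $\bar d_0$ and the bump at $(c_{t,i},p_t)$. Conditionally,
$$\mathbb E\,d_{t,i}=b+\frac\phi2\,\mathbb E(\omega_i-m_{t,i})=b.$$
So $d_t$ has the same conditional law as in the baseline, and the signs remain independent after it is observed.

Outside the cell, $d_{t,i}$ carries no information about $\omega_i$. Inside it, since $d_{t,i}$ is binary, the posterior mean of $\omega_i$ is
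$$m_{t,i}+\frac{\operatorname{Cov}(\omega_i,d_{t,i})}{\operatorname{Var}(d_{t,i})}(d_{t,i}-b).$$
The covariance is $\phi(1-m_{t,i}^2)/2$ and the variance is $b(1-b)$. This gives (8) and completes the induction.

Each $(m_{t,i})_t$ is a martingale starting at $0$. An increment in the cell has conditional variance at most $\epsilon^2/(4b(1-b))\le2\epsilon^2$. The history has law $\mathbb P_0$, so (7) yields
$$\sum_i\mathbb E\,m_{t,i}^2\le2\epsilon^2\,\mathbb E_0N\le\frac B{4K^3}\le\frac n{32}.\qquad\square$$

**Proof of Theorem 4.** Average over uniform $\omega$. The algorithm's profit is a function of the history. By Lemma 4.1, its expectation is the same as in the baseline, and hence at most $0$.

In $\mathcal E_\omega$, consider the fixed action that posts $p^\star$, spends $c^\star$ in markets with $\omega_i=1$, and spends $0$ elsewhere. A market with $\omega_i=-1$ earns $0$. A market with $\omega_i=1$ has expected profit in round $t$ equal to
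$$\frac{\epsilon p^\star(1-m_{t,i})}2-\frac{\epsilon c^\star}2\ge\frac{3\epsilon}8(1-m_{t,i})-\frac\epsilon4.$$
Given the history, $\omega_i=1$ has probability $(1+m_{t,i})/2$. Since $\mathbb E\,m_{t,i}=0$, the average total profit of these fixed actions is at least
$$\sum_{t,i}\Big(\frac{3\epsilon}{16}\big(1-\mathbb E\,m_{t,i}^2\big)-\frac\epsilon8\Big)=\frac\epsilon{16}\sum_{t,i}\big(1-3\,\mathbb E\,m_{t,i}^2\big)\ge\frac{\epsilon nT}{32}.$$
Some $\mathcal E_\omega$ therefore has regret at least $nT/(2^{11}K)\ge2^{-13}n^{4/3}T/B^{1/3}$.

For the last claim, let $R$ be an algorithm's worst-case regret over adaptive monotonic environments. The hypothesis holds with $B=\max\{R,n\}$. Hence $R\cdot\max\{R,n\}^{1/3}\ge2^{-13}n^{4/3}T$, which gives $R\in\Omega(nT^{3/4})$. $\square$

## 5 Combining the two guarantees

Let $A^\star$ be the infimum of those $A$ for which a single algorithm has regret at most $A\,nT^{2/3}$ under Assumption 2 and at most $A\,nT^{3/4}$ under Assumption 1.

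**Corollary 5.** *For oblivious environments, $A^\star\in\widetilde\Theta(\max\{1,(T^{1/12}/n)^{1/4}\})$. For adaptive environments, $A^\star\in\widetilde\Theta(T^{1/48})$.*

*Proof.* Every algorithm has worst-case regret $\Omega(nT^{2/3})$ over oblivious cost-concave environments [7]. Thus $A^\star\in\Omega(1)$, and it suffices to consider $A\ge1$.

Let $k=n$ in the oblivious case and $k=1$ in the adaptive case. For $B=A\,nT^{2/3}$, the term involving $B$ in Theorems 1–4 equals
$$nT^{3/4}\Big(\frac{T^{1/12}}{kA}\Big)^{1/3}.$$
By Theorems 2 and 4, an achievable $A$ must make this $O(A\,nT^{3/4})$. Hence $A^4\in\Omega(T^{1/12}/k)$. Conversely, take $A$ to be a large constant times $\Lambda^3\max\{1,(T^{1/12}/k)^{1/4}\}$. Then $B\ge B_0$, and Theorems 1 and 3 give both guarantees. $\square$

## 6 Conclusion

Up to logarithmic factors, the two algorithms of Huh et al. can be replaced by one exactly when there are at least $T^{1/12}$ markets. The reason is that the cost of testing for diminishing returns can be shared among markets, even when nothing about their demand curves is shared. When demand may react to past sales, a failure of concavity can be invisible in the data, and no number of markets helps.

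Two questions are not settled here. For oblivious demands and $B>T^{3/4}$, our upper bound equals the monotonic rate of [7]. Theorem 4 proves that rate optimal only for adaptive demands, so it does not close the $n^{1/4}$ gap that [7] left in the oblivious case. Also, Algorithm 1 abandons concavity in every market after a single alarm. It would be useful to know the optimal regret as a function of the number of markets in which concavity fails.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[2] K. Back. Insider trading in continuous time. *Review of Financial Studies*, 1992.

[3] S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

[4] S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.

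[5] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.

[6] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[7] J. S. Huh, E. Vitercik and K. Kandasamy. Bandit profit-maximization for targeted marketing. arXiv:2403.01361, 2024.

[8] R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. *FOCS*, 2003.

[9] A. Krishnamurthy, J. Langford, A. Slivkins and C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. *COLT*, 2019.

[10] A. S. Kyle. Continuous auctions and insider trading. *Econometrica*, 1985.

[11] T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

[12] A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

[13] T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

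[14] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

[15] E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.

[16] J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

[17] Z. Wang, C. Zhang, M. K. Singh, L. D. Riek and K. Chaudhuri. Multitask bandit learning through heterogeneous feedback aggregation. arXiv:2010.15390, 2020.

## A Proofs omitted from Section 3

We use one concentration fact. Suppose $V_t$ is determined by the end of round $t$ and satisfies $\mathbb E_te^{V_t}\le1$. By Markov's inequality and a union bound, with probability at least $1-T^2e^{-\Lambda}$,
$$\sum_{t=s}^{s'}V_t\le\Lambda\qquad\text{for all }1\le s\le s'\le T.\tag{9}$$
Each union bound below covers at most $16nT^3$ such sequences. Its failure probability is thus at most $16nT^5(nT)^{-20}\le(nT)^{-2}$. We set $V_t=0$ in rounds where it is not specified.

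### A.1 Proof of Lemma 3.1

Fix a learner $(i,p,M)$. Write $r:=\gamma_pM$ and $f_t:=\bar\ell_{t,i}(\cdot,p)$. Add a subscript $t$ to its variables, with $g_t=0$ when it is not trained.

*Second moment.* We have $\sum_xu(x)w_x=1$ almost surely under $\pi$. We claim that
$$\int\sum_xu(x)w_x^2\,d\pi\le\int\max_xw_x\,d\pi\le\kappa.\tag{10}$$
The first inequality is immediate. The middle integral is the total mass of the pointwise maximum of the densities of the $\nu_x$, with respect to any dominating measure. For a grid learner it equals $J+1$.

For a smoothing learner, a possible atom at $\mu$ contributes at most $1$. Let the grid points to the right of $\mu$ lie at distances $b_1<b_2<\cdots$ from it. There are at most $T$ of them, with $b_k-b_{k-1}=1/T$ and $b_k\ge(k-1)/T$. They contribute
$$1+\sum_{k\ge2}\frac{1}{Tb_k}\le2+\log T.$$
The points to the left of $\mu$ satisfy the same bound, which proves (10).

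*Weights.* Let $y_t:=\sum_xu_t(x)g_t(x)/(1+\eta g_t(x))$. The normalizer in (2) equals $1-\eta y_t\le e^{-\eta y_t}$. Hence, in every round,
$$\log u_{t+1}(x)\ge\log u_t(x)+\log(1-1/T)+\eta y_t-\log(1+\eta g_t(x)).$$
All weights lie in $[1/(T|X|),1]$, and they do not change in inactive rounds. Also $T\log(1-1/T)\ge-2$ and $\log(T|X|)+2\le\Lambda$. Summing over $I$ gives
$$\eta\sum_{t\in I}y_t\le\sum_{t\in I}\log(1+\eta g_t(x))+\Lambda.\tag{11}$$

*Concentration.* In an active round the learner is trained with probability $r$, so $\mathbb E_tg_t(x)=f_t(\nu_{t,x})$. Thus (9) applies to
$$V_t=\log(1+\eta g_t(x))-\eta f_t(\nu_{t,x}).$$
Next, $g/(1+\eta g)\ge g-\eta g^2$ and (10) give $\mathbb E_ty_t\ge f_t(\pi_t)-\eta\kappa/r$. We have $0\le y_t\le1/r$, and $y_t=0$ unless the learner is trained, so $\mathbb E_ty_t^2\le1/r$. Using $e^{-v}\le1-v+v^2/2$ for $v\ge0$, we see that (9) also applies to
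$$V_t=\eta f_t(\pi_t)-\eta y_t-2\eta^2\kappa/r.$$
Adding these two bounds to (11) and substituting $\eta=\gamma_p/(4\kappa)$ yields
$$\sum_{t\in I}\big(f_t(\pi_t)-f_t(\nu_{t,x})\big)\le\frac{3\Lambda}\eta+\frac{2\eta\kappa|I|}r=\frac{12\kappa\Lambda}{\gamma_p}+\frac{|I|}{2M}.\tag{12}$$
For grid learners this proves (b).

*Convexity.* For a smoothing learner, $\pi_t$ has mean $\mu_t$. If $f_t$ is convex, then
$$f_t(\nu_{t,x})\le\tfrac12f_t(\mu_t)+\tfrac12f_t(x)\le\tfrac12f_t(\pi_t)+\tfrac12f_t(x).$$
Therefore $f_t(\pi_t)-f_t(x)\le2\big(f_t(\pi_t)-f_t(\nu_{t,x})\big)$.

Given $c\in[0,1]$, round it to $x\in\mathcal I_T$ in the direction of the farther endpoint of $[0,1]$. Then $x$ is a convex combination of $c$ and that endpoint, with weight at most $2/T$ on the endpoint. So $f_t(x)\le f_t(c)+2/T$ for all $t$. By (12) and $\kappa\le\Lambda$, the sum in the lemma is at most $24\Lambda^2/\gamma_p+2\le25\Lambda^2/\gamma_p$. $\square$

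### A.2 Proof of Lemma 3.2

Fix an audit. In a trial, write $v_t:=\sigma_t/\rho_t+1/\rho_t^2$. Since $\rho_t\ge2$, we have $|v_t|\le3/(2\rho_t)\le3/4$. Hence
$$e^{v_t}-1\le v_t+v_t^2\le\frac{\sigma_t}{\rho_t}+\frac{13}{4\rho_t^2}.\tag{13}$$

**(a)** Let $\Psi(z):=\int_0^z\min\{M,2e^s\}\,ds$ for $z\ge0$. We claim that
$$\Psi(Z_{t+1})-\Psi(Z_t)\le\xi_t(\sigma_t+4/\rho_t).\tag{14}$$
Without a trial, $Z_{t+1}\le Z_t$ and the claim holds. With a trial, $Z_{t+1}\le(Z_t+v_t)_+$, and there are two cases.

- Suppose $Z_t+v_t\ge0$. The derivative $\Psi'(Z_t+s)$ is at most $\rho_te^s$ for $s\ge0$ and at least $\rho_te^s$ for $s\le0$. So the left side of (14) is at most $\rho_t(e^{v_t}-1)$, and (13) applies.
- Suppose $Z_t+v_t<0$. Then $Z_t<1/2$, so $\rho_t<4$. The right side of (14) is nonnegative, while the left side is nonpositive.

By (4), in an active round the right side of (14) has conditional mean $4\theta$ minus the charge. Sum up to the stopping time, and use $\Psi\ge0$ and $\Psi(Z_1)=0$. The audit's expected total charge is at most $4\theta$ times its expected number of active rounds.

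At most $n(K+1)(L+1)$ audits are active in any round. The total is therefore at most $4\theta Tn(K+1)(L+1)\le16nLK^2$.

**(b)** For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$. Taking $x=\sigma_t/\rho_t$ gives $e^{-v_t}\le1-\sigma_t/\rho_t$. By (4), in an active round,
$$\mathbb E_te^{-Y_t}\le e^{4\theta/M}(1-\theta a_t/2)\le\exp\Big(-\frac\theta2\Big(a_t-\frac8M\Big)\Big).$$
So (9) applies to $V_t=\frac\theta2(a_t-8/M)-Y_t$. By (3), the sum of $Y_t$ over active rounds $t\le s$ is at most $Z_{s+1}$. The claim follows.

**(c)** In an active round with $\rho_t=M$, (4) and (13) give
$$\mathbb E_te^{Y_t}\le e^{-4\theta/M}\Big(1+\frac{\theta a_t}2+\frac{13\theta}{4M}\Big)\le\exp\Big(\frac\theta2\Big(a_t-\frac1M\Big)\Big).$$
Apply (9) to $V_t=Y_t-\frac\theta2(a_t-1/M)$ in these rounds. With probability at least $1-2(nT)^{-2}$, the resulting bounds hold for all audits and Lemma 3.1(a) holds as well. Assume this event.

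Suppose $Z_{s+1}\ge7\Lambda^2$. Let $s_0\le s$ be the last round with $Z_{s_0}<\log M$, which exists because $Z_1=0$. Then $Z_{s_0+1}\le\log M+1$.

Let $I$ be the set of active rounds in $(s_0,s]$. For $t\in I$ we have $Z_t\ge\log M$, so $\rho_t=M$. We also have $Z_{t+1}>0$, so the truncation in (3) has no effect. Using Lemma 3.1(a) with $c=z_{i,j}$, and $\gamma_p\ge2\theta$,
$$Z_{s+1}\le\log M+1+\Lambda+\frac\theta2\sum_{t\in I}\Big(a_t-\frac1M\Big)\le2\Lambda+1+\frac{25}4\Lambda^2<7\Lambda^2.$$
The last inequality holds because $\Lambda>13$. This is a contradiction, so no alarm is raised. $\square$

### A.3 Proof of Lemma 3.3

Let $\lambda_t(p):=\frac1n\sum_i\bar\ell_{t,i}(\pi^p_{t,i},p)\in[0,1]$, and write $\langle q,h\rangle:=\sum_pq(p)h(p)$. A market departs from its learner only to play a probe. Hence $\mathbb E_t\sum_i\ell_{t,i}$ equals $n\langle q_t,\lambda_t\rangle$ plus the charges in round $t$.

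The first term of (1) has conditional mean $\lambda_t(p)$ if $M_t(p)\ge2$, and it is zero otherwise. Therefore
$$\lambda_t(p)-\frac9{M_t(p)}\le\mathbb E_t\hat h_t(p)\le\lambda_t(p)-\frac8{M_t(p)}.$$
Since $q_t(p)<4\gamma_pM_t(p)$, it follows that
$$\mathbb E_t\langle q_t,\hat h_t\rangle\ge\langle q_t,\lambda_t\rangle-36\sum_{p'}\gamma_{p'}.$$
As (1) is a difference of two nonnegative terms, we also have
$$\mathbb E_t\langle q_t,\hat h_t^2\rangle\le\sum_{p'}\frac{q_t(p')}{\gamma_{p'}M_t(p')}+64\le4|\mathcal P|+64.$$

Now $\alpha\hat h_t\ge-1$, and $e^{-v}\le1-v+v^2$ for $v\ge-1$. The standard exponential weights argument thus gives, on every sample path,
$$\sum_{t\le\tau'}\big(\langle q_t,\hat h_t\rangle-\hat h_t(p)\big)\le\frac{\log|\mathcal P|}\alpha+\alpha\sum_{t\le\tau'}\langle q_t,\hat h_t^2\rangle.$$
The event $\{t\le\tau'\}$ is determined before round $t$. Taking expectations and substituting the bounds above,
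$$\mathbb E\sum_{t\le\tau'}\langle q_t,\lambda_t\rangle\le\mathbb E\sum_{t\le\tau'}\Big(\lambda_t(p)-\frac8{M_t(p)}\Big)+O\Big(\Lambda\sqrt{|\mathcal P|T}+T\sum_{p'}\gamma_{p'}\Big).$$
Multiplying by $n$, adding the charges and subtracting the comparator's loss gives the lemma. $\square$
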